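\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\mmse}{mmse}

\title[Propagation of chaos in the Hopfield spin glass]{Increasing Propagation of Chaos, in Entropy per Spin,\\ for the Pure States of the Hopfield Spin Glass}
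\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study growing marginals of the Hopfield model with $N$ spins and $M\sim\alpha N$ patterns, including its spin glass phase. For Gaussian patterns, the load $\alpha>0$ and the inverse temperature $\beta>0$ are arbitrary. For $\pm1$ patterns we assume that no pattern is retrieved, and we verify this when $\beta\le1$ or $\alpha\ge3$. After conditioning on $L$ spins, the expected relative entropy per spin between a $k$-marginal and the product of its one-spin marginals is at most $C(L^{-c}+\sqrt{(k+L)/N})+o(1)$. Hence, for $k=o(N)$, the marginals can be approximated to any given accuracy, in normalized Hamming transport distance, by mixtures of a bounded number of product measures. For $k$ proportional to $N$ this breaks down, even with $e^{o(N)}$ product measures, and we express the remaining dependence through the conditional magnetizations.
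\end{abstract}

\subjclass[2020]{Primary: 82B44, 60K35. Secondary: 82D30, 94A17}
\keywords{Hopfield model, spin glass, propagation of chaos, pure states, relative entropy, mixture distribution}
\maketitle

\section{Introduction}

A system of $N$ particles is chaotic in the sense of Kac \cite{Kac} if any fixed number of particles become independent as $N\to\infty$. For mean-field Gibbs measures, Ben Arous and Zeitouni \cite{BZ} showed that the number $k$ of observed particles may grow. If the free energy has a unique non-degenerate minimizer, then any $k=o(N)$ is allowed. At low temperature one needs a mixture of product measures, one for each phase. In the non-critical Curie--Weiss model the approximation ends exactly when $k$ becomes proportional to $N$ \cite{JKLM}.

L\"owe \cite{Lo} asked how much of this picture survives in a disordered system, the Hopfield model with $M=o(N)$ patterns. He proved chaos in total variation for $\beta<1$ and $kM=o(N)$, and for $\beta=1$, fixed $M$ and $k=o(\sqrt N)$. Genovese, Mikulincer and Piana \cite{GMP} treated $M\sim\alpha N$ and $k=o(\sqrt N)$ in the paramagnetic phase $\beta(1+\sqrt\alpha)<1$. Marginals of fixed size in the retrieval regime were studied by Bovier and Gayrard \cite{BG}. General criteria for approximate independence, based on log-concavity or on variance inequalities, are given in \cite{AL}.

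None of these results reaches the spin glass phase at positive load. This phase begins at $\beta(1+\sqrt\alpha)=1$ \cite{AGS}. One therefore meets it already in the range $\beta\le1$ of \cite{Lo}, as soon as the assumption $M=o(N)$ is dropped. Its free energy is the subject of the recent papers \cite{ABCHIM,CCM}; see \cite{CCM} for replica symmetry breaking with Gaussian patterns.

For generic mixed $p$-spin models there is a theory of pure states, which describes overlaps and finitely many spins \cite{Ta,Pa,AJ}. Information of this kind does not control growing marginals. Consider the uniform distribution on $2^{\lfloor\sqrt N\rfloor}$ random points of the cube. Its marginals of fixed size become independent, yet a marginal of size $N^{2/3}$ is far from every mixture of boundedly many product measures. To treat all $k=o(N)$, one has to exclude that a state splits further on some intermediate scale.

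We exclude this for the Hopfield model at every positive load and temperature at which no pattern is retrieved. The result is an analogue of the Ben Arous--Zeitouni theorem in the spin glass phase, with the same range $k=o(N)$, and this range is optimal. We measure closeness by relative entropy \emph{per spin} and by transport distance, which is weaker than closeness in total variation. At positive load two spins interact with strength of order $N^{-1/2}$, so chaos in total variation is not expected beyond $k\asymp\sqrt N$ even at high temperature (compare \cite[Proposition 1.1]{GMP}). The proofs use neither a Parisi formula nor a perturbation of the Hamiltonian.

\subsection{The Model}

Fix $\beta>0$ and let $M/N\to\alpha\in(0,\infty)$. Let $\xi$ be an $N\times M$ matrix with rows $\xi_1,\dots,\xi_N$. Its entries are independent, and either all Rademacher or all standard Gaussian. For $\sigma\in\{-1,+1\}^N$ put
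\[
m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i\in\R^M,\qquad
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(\frac{\beta N}2\|m_N(\sigma)\|^2\Big).
\]
We write $\P$ and $\E$ for the joint law of $\xi$ and of a sample $\sigma$ from $\mu_N$. Define
\[
\varepsilon_N=\frac1N+\E\|m_N(\sigma)\|_4^4\quad\text{(Rademacher)},\qquad
\varepsilon_N=\frac1N\quad\text{(Gaussian)}.
\]
We say that there is \emph{no retrieval} if
\begin{equation}\label{eq:NR}
\varepsilon_N\longrightarrow0 .
\end{equation}
For Gaussian patterns this always holds. For Rademacher patterns it says that the largest overlap $\|m_N\|_\infty$ with a pattern tends to zero in probability. The following is proved in the appendix.

\begin{proposition}\label{prop:NR}
For Rademacher patterns, \eqref{eq:NR} holds if $\beta\le1$ and $\alpha$ is arbitrary, and also if $\alpha\ge3$ and $\beta$ is arbitrary.
\end{proposition}

\subsection{Statement of the results}

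Let $\omega=(\sigma_{N-L+1},\dots,\sigma_N)$ be the last $L$ spins. We call $\mu_\omega=\mu_N(\,\cdot\mid\omega)$ a \emph{state}, so that $\mu_N$ is a mixture of $2^L$ states. Let $a^\omega\in[-1,1]^N$ be the mean of $\mu_\omega$, and let $\pi_\omega$ be the product measure with this mean. A superscript $(k)$ denotes the marginal on the first $k$ spins, and $\KL$ denotes relative entropy.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for all $\alpha,\beta>0$ there is $C<\infty$, such that for large $N$ and all $k,L\ge1$ with $k+L\le N$,
\[
\frac1k\,\E\,\KL\big(\mu_\omega^{(k)}\,\big\|\,\pi_\omega^{(k)}\big)
\le C\Big(L^{-c}+\sqrt{\frac{k+L}N}+\varepsilon_N^{\,c}\Big).
\]
\end{theorem}

The point is that $L$ need not grow with $k$ or $N$. The pinning lemma \cite{Mo,RT}, which applies to arbitrary measures, requires $L\gg k$.

\begin{remark}
Assume \eqref{eq:NR} and let $1\ll L\ll N$. Then the states are pure in a strong sense. Let $\Pi$ be any function of $(\xi,\sigma)$ with $K=e^{o(N)}$ values. For a set $B$ of $k$ unpinned sites, subadditivity of entropy gives
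\[
\sum_{i\in B}I(\sigma_i;\Pi\mid\xi,\omega)\le\E\,\KL(\mu_\omega^{(k)}\|\pi_\omega^{(k)})+\log K ,
\]
where $I$ is mutual information. Choose $\log K\ll k\ll N$, average over $B$, and apply Pinsker's inequality. This gives $\E\|\E[\sigma\mid\xi,\omega,\Pi]-a^\omega\|^2=o(N)$. So no subexponential refinement changes the magnetizations.
\end{remark}

Next we compute the dependence that remains in a macroscopic block. With $Z$ standard Gaussian, let
\begin{equation}\label{eq:mmse}
\mmse(a,s)=e^{-s/2}\,\E\frac{1-a^2}{\cosh(\sqrt sZ)+a\sinh(\sqrt sZ)},\qquad |a|\le1,\ s\ge0 .
\end{equation}
This is the minimal mean square error for a spin of mean $a$ observed in Gaussian noise at signal-to-noise ratio $s$. For a state put
\[
q_\omega=\frac{\|a^\omega\|^2}N,\qquad
\chi_\omega=1+\frac{\beta N}M\tr\Cov_{\mu_\omega}(m_N),\qquad
V_\omega(s)=\frac1N\sum_{i=1}^N\mmse(a_i^\omega,s),
\]
\[
\mathcal D_\omega(\rho)=\max_{0\le r\le\alpha\beta(\chi_\omega-1)}\ \frac12\int_0^r
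\Big(\frac1\beta-\frac{\alpha}{\alpha\beta\chi_\omega-s}-(1-\rho)V_\omega(s)\Big)\,ds .
\]

\begin{theorem}\label{thm:macro}
Assume \eqref{eq:NR}, $L\to\infty$ and $L=o(N)$.
\begin{enumerate}
\item[(a)] $\chi_\omega\,\big(1-\beta(1-q_\omega)\big)\to1$ in probability.
\item[(b)] If $k\le N-L$ and $k/N\to\rho\in(0,1]$, then
\[
\frac1N\,\E\,\KL\big(\mu_\omega^{(k)}\,\big\|\,\pi_\omega^{(k)}\big)=\E\,\mathcal D_\omega(\rho)+o(1),
\]
and $\liminf_N\E\,\mathcal D_\omega(\rho)\ge\rho^2/C$ with $C=C(\alpha,\beta)$.
\item[(c)] For every $\delta>0$, with probability tending to one,
\[
\frac{\alpha\beta^2}N\sum_{i=1}^N\big(1-(a_i^\omega)^2\big)^2\le\big(1-\beta(1-q_\omega)\big)^2+\delta .
\]
\end{enumerate}
\end{theorem}

By (a), $\mathcal D_\omega$ is asymptotically determined by the empirical distribution of the magnetizations. At $\rho=1$ it equals $\frac\alpha2(\chi_\omega-1-\log\chi_\omega)$, the entropy correction predicted by the Thouless--Anderson--Palmer approach (see \cite{Me}). Part (c) is Plefka's condition \cite{Pl} for this model. With (a) and Jensen's inequality it gives $q_\omega\ge1-\frac1{\beta(1+\sqrt\alpha)}-o(1)$ in probability. Thus the states are magnetized whenever $\beta(1+\sqrt\alpha)>1$.

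We now turn to the unconditioned marginals. For laws $\lambda,\lambda'$ on $\{-1,+1\}^k$, let $\bar d(\lambda,\lambda')$ be the smallest expected fraction of differing coordinates in a coupling. Let $\mathcal M_K$ be the set of mixtures of at most $K$ product measures on $\{-1,+1\}^k$, and put
\[
\delta_N(k,K)=\min_{\lambda\in\mathcal M_K}\bar d\big(\mu_N^{(k)},\lambda\big).
\]

\begin{theorem}\label{thm:mix}
Assume \eqref{eq:NR}.
\begin{enumerate}
\item[(a)] If $k=o(N)$, then $\limsup_N\E\,\delta_N(k,K)\le C(\log K)^{-c}$ for every fixed $K\ge2$. Here $c>0$ is absolute and $C=C(\alpha,\beta)$.
\item[(b)] If $k/N\to\rho\in(0,1]$ and $\log K=o(N)$, then $\liminf_N\E\,\delta_N(k,K)>0$.
\end{enumerate}
\end{theorem}

Finally, we have a statement in total variation, with more components.

\begin{theorem}\label{thm:TV}
Assume \eqref{eq:NR}, $k\to\infty$ and $k=o(\sqrt N)$. Then there is $K=e^{o(k)}$ such that
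$\min_{\lambda\in\mathcal M_K}\TV(\mu_N^{(k)},\lambda)\to0$ in probability.
\end{theorem}

\begin{remark}
We do not treat the retrieval phase. We also do not know for which $k$ a bounded number of components suffices in total variation.
\end{remark}

\subsection{Outline of the proofs}

We reveal the spins one at a time. Let $h_j$ be the conditional entropy of a spin once $j$ others are known. We must show that $h_j$ is almost constant for $1\ll j\ll N$.

\medskip\noindent\textit{Step 1: Removing one site.}
For most $j$ the conditional covariances are small. The field acting on a further spin is then conditionally Gaussian, as in the theory of random projections \cite{DF}. Revealing more spins amounts to observing that spin through a scalar Gaussian channel.

\medskip\noindent\textit{Step 2: A convexity property.}
The law of the mean field on this spin depends on the weights of all the states, and we do not identify it. We only use that the reciprocal of a partition function is log-concave in the disorder, a fact used for another purpose in \cite{DH}. Together with spin-flip symmetry, it makes the mean square error in the channel a convex function of the signal-to-noise ratio.

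\medskip\noindent\textit{Step 3: An upper bound for the entropy of a state.}
We prove it by a first moment estimate for many nearly orthogonal replicas. The use of such replicas goes back to Subag \cite{Su}; see also \cite{CPS}.

\medskip\noindent\textit{Step 4: Comparing areas.}
The entropy of a state also equals $\sum_{i\ge j}h_i$. By Step 2, a sudden drop of $h_j$ would make this sum exceed the bound of Step 3. This is modelled on the area arguments of coding theory and inference \cite{MMU,DAM}, which concern planted models.

\section{Preliminaries}

From now on $N$ is large and we write $\alpha$ for $M/N$, which affects none of the statements. Constants $C$ depend only on $\beta$ and on the limiting load. Exponents $c\in(0,1]$ are absolute. Both may change from line to line.

\subsection{Pinning}

Let $\zeta\sim\mathcal N(0,\frac\beta NI_M)$ be independent of $(\xi,\sigma)$. Define the Hubbard--Stratonovich field by $u=\beta m_N(\sigma)+\zeta$. Given $\xi$, the pair $(\sigma,u)$ has density proportional to
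\begin{equation}\label{eq:HS}
\exp\Big(-\frac N{2\beta}\|u\|^2+\sum_{i=1}^N\sigma_i\,\xi_i\cdot u\Big).
\end{equation}
The pairs $(\xi_i,\sigma_i)$ are exchangeable, jointly with $u$. We may therefore pin the first spins instead of the last ones. For $0\le j<N$, let $\F_j$ be generated by $\xi$ and $\sigma_1,\dots,\sigma_j$. Write $\E_j$ and $\Cov_j$ for expectation and covariance given $\F_j$, and put
\[
a_j=\E_j\sigma,\quad q_j=\frac{\|a_j\|^2}N,\quad v_j=\E_ju,\quad w_j=\E_j\|u-v_j\|^2,\quad\chi_j=\frac{w_j}{\alpha\beta}.
\]
Then $\chi_j=1+\frac\beta\alpha\tr\Cov_j(m_N)\ge1$.

Let $\mathsf h(a)$ be the entropy of a spin with mean $a$. Put $h_j=\E\,\mathsf h(a_{j,N})$ for $j<N$, and $h_N=0$. By exchangeability, $h_j$ is the conditional entropy of $\sigma_i$ given $\F_j$ for every $i>j$. Hence $\log2\ge h_0\ge h_1\ge\dots\ge0$. By the chain rule,
\[
T_{j,l}:=\sum_{i=j}^{l-1}(h_j-h_i)
\]
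is the expected relative entropy of the law of $(\sigma_{j+1},\dots,\sigma_l)$ given $\F_j$, with respect to the product of its marginals. In particular,
\begin{equation}\label{eq:chain}
\E\,\KL\big(\mu_\omega^{(k)}\,\big\|\,\pi_\omega^{(k)}\big)=T_{L,L+k}.
\end{equation}
All errors will be measured by
\[
\vartheta_j=N^{-2}\,\E\|\Cov_j\sigma\|_F^2+\varepsilon_N .
\]

\begin{lemma}[Pinning lemma]\label{lem:pin}
We have $\vartheta_j\le2(h_j-h_{j+1})+2\varepsilon_N$. In particular, among any $n$ consecutive indices in $\{0,\dots,N-1\}$ there is one with $\vartheta_j\le2/n+2\varepsilon_N$.
\end{lemma}

\begin{proof}
For distinct $i,i'>j$, exchangeability and Pinsker's inequality give
\[
h_j-h_{j+1}=I(\sigma_i;\sigma_{i'}\mid\F_j)\ge\tfrac12\,\E\Cov_j(\sigma_i,\sigma_{i'})^2 .
\]
The diagonal entries contribute at most $1/N\le\varepsilon_N$ to $\vartheta_j$. The second claim follows by summation.
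\end{proof}

\subsection{Removing one site}

Put $g=\xi_N$. Let $\hP$ be the law obtained by deleting the term $i=N$ in \eqref{eq:HS}, while keeping the law of $\xi$. Objects defined with $\hP$ in place of $\P$ carry a hat. Under $\hP$, the vector $g$ and the fair sign $\sigma_N$ are independent of each other and of all remaining variables. In particular, $\hat a_j$ and $\hat v_j$ do not depend on $g$. Let $\hat Q$ be the conditional law of $u$ given $\xi$ under $\hP$. Then
\begin{equation}\label{eq:density}
\frac{d\P}{d\hP}=\frac{e^{\sigma_Ng\cdot u}}{Y(g)},\qquad Y(g)=\int\cosh(g\cdot u)\,\hat Q(du)\ge1 .
\end{equation}
Given $\F_j$, the corresponding density is $D_j=e^{\sigma_Ng\cdot u}/\hE_j\cosh(g\cdot u)$.

Call a random variable \emph{moderate} if each of its absolute moments stays bounded as $N\to\infty$, uniformly in the indices on which it depends. We have $\|\xi\|_\op\le C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ve}. Hence $e^{\|\xi\|_\op^2/N}$ and $e^{\|u\|^2}$ are moderate under both $\P$ and $\hP$, and $\vartheta_j\le C$. Since
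\begin{equation}\label{eq:subg}
\E e^{g\cdot z}\le e^{\|z\|^2/2}\qquad(z\in\R^M),
\end{equation}
the variables $e^{|g\cdot u|}$, $e^{|g\cdot\hat v_j|}$, $D_j$ and $1/D_j$ are moderate under $\hP$. As $D_0$ is the density \eqref{eq:density}, being moderate means the same under both measures.

Given an error parameter $\vartheta$, we write
\[
X\approx X'\qquad\text{if $X-X'$ is moderate and }\ \E|X-X'|\le C\vartheta^{c}.
\]
By H\"older's inequality, the relation $X\approx0$ is the same under $\P$ and $\hP$. It is preserved by multiplication with a moderate variable, by taking $|X|^p$ for fixed $p>0$, and by $\E_j$ and $\hE_j$. We take $\vartheta=\vartheta_j$ when one level $j$ is involved, and $\vartheta=\vartheta_j+\vartheta_l$ for two levels $j\le l<N$.

\begin{lemma}\label{lem:small}
The quantities $N^{-1}\|\Cov_j\sigma\|_F$ and $\|\Cov_ju\|_F$ are $\approx0$, and so are their analogues under $\hP$. Moreover,
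\[
\|v_j-\hat v_j\|\approx0,\qquad N^{-1/2}\|a_j-\hat a_j\|\approx0 .
\]
For Rademacher patterns, also $\|u\|_4\approx0$ and $\|\hat v_j\|_4\approx0$.
\end{lemma}

\begin{proof}
The first claim is the definition of $\vartheta_j$. For a unit vector $z$ we have $|z\cdot(\sigma-a_j)|\le2\sqrt N$, so
\[
z^\top(\widehat{\Cov}_j\sigma)z\le\E_j\big[(z\cdot(\sigma-a_j))^2D_j^{-1}\big]
\le2\sqrt N\,\|\Cov_j\sigma\|_\op^{1/2}\,(\E_jD_j^{-2})^{1/2}.
\]
Since $\|\widehat{\Cov}_j\sigma\|_F^2\le N\|\widehat{\Cov}_j\sigma\|_\op$, the first claim also holds under $\hP$. The claims for $u$ follow from
\[
\Cov_ju=\frac{\beta^2}{N^2}\,\xi^\top(\Cov_j\sigma)\,\xi+\frac\beta NI_M ,
\]
which holds under $\hP$ with the last row of $\xi$ replaced by zero.

Next, $v_j-\hat v_j=\hE_j[(u-\hat v_j)D_j]$. Therefore $\|v_j-\hat v_j\|^2\le\|\widehat{\Cov}_ju\|_\op\,\hE_jD_j^2$, and the same argument applies to $a_j$. For Rademacher patterns, $\E\|u\|_4^4\le C\varepsilon_N$ and $\|\hat v_j\|_4\le\hE_j\|u\|_4$.
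\end{proof}

Put $x_j=g\cdot\hat v_j$ and $A_j=\hE_je^{\|u-\hat v_j\|^2/2}$.

\begin{lemma}\label{lem:cavity}
For $j\le l<N$,
\begin{gather}
\hE_j\cosh(g\cdot u)\approx A_j\cosh x_j,\qquad a_{j,N}\approx\tanh x_j,\label{eq:tanh}\\
\chi_j\big(1-\beta(1-q_j)\big)\approx1,\label{eq:chi}\\
\|v_l-v_j\|^2\approx w_j-w_l.\label{eq:r}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tilde u=u-\hat v_j$, and let $\varphi$ be a moderate variable that does not depend on $(g,\sigma_N)$. For complex $t$ with $|t|<3$, consider the holomorphic function
\[
\Delta(t)=\hE_j\Big[\varphi\,\big(e^{t\,g\cdot\tilde u}-e^{t^2\|\tilde u\|^2/2}\big)\Big].
\]
For $z\in\mathbb C^M$ we have $\E e^{g\cdot z}=e^{\sum_\nu z_\nu^2/2}$ in the Gaussian case. In the Rademacher case the two sides differ by at most $\|z\|_4^4\,e^{\|z\|^2/2}$. To see this, compare the power series of $\cosh z_\nu$ and $e^{z_\nu^2/2}$ and exchange the factors one by one.

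Write $|\Delta(t)|^2$ as an integral over two conditionally independent copies, and average over $g$. The result is at most
\[
C\,\hE_j\Big[|\varphi^1\varphi^2|\,e^{C(\|\tilde u^1\|^2+\|\tilde u^2\|^2)}
\big(|\tilde u^1\cdot\tilde u^2|+\|\tilde u^1\|_4^4+\|\tilde u^2\|_4^4\big)\Big],
\]
where the last two terms are absent in the Gaussian case. Now $\hE_j(\tilde u^1\cdot\tilde u^2)^2=\|\widehat{\Cov}_ju\|_F^2$. So Lemma~\ref{lem:small} gives $\Delta(t)\approx0$ uniformly in $t$, and Cauchy's formula gives $\Delta'(\pm1)\approx0$. The case $\varphi=1$ yields the first relation in \eqref{eq:tanh}.

Write $[\varphi]=A_j^{-1}\hE_j[\varphi\,e^{\|\tilde u\|^2/2}]$. Insert the density $D_j$, and note that $\hE_j\cosh(g\cdot u)$ and $A_j\cosh x_j$ are both at least one. For $\tau=\pm1$ we obtain
\begin{align*}
\E_j\big[\varphi\,\mathbf 1_{\{\sigma_N=\tau\}}\big]&\approx\frac{e^{\tau x_j}}{2\cosh x_j}\,[\varphi],\\
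\E_j\big[\varphi\,(g\cdot u)\,\mathbf 1_{\{\sigma_N=\tau\}}\big]&\approx\frac{e^{\tau x_j}}{2\cosh x_j}\,\big[\varphi\,(x_j+\tau\|\tilde u\|^2)\big].
\end{align*}
The first line gives $a_{j,N}\approx\tanh x_j$ and $\E_j\varphi\approx[\varphi]$. Let $W=\|u-v_j\|^2$, so that $W\approx\|\tilde u\|^2$. The second line then gives
\[
\E_j\big[\varphi\,(\sigma_N-a_{j,N})\,\xi_N\cdot u\big]\approx(1-a_{j,N}^2)\,\E_j[\varphi W].
\]

Take $\varphi=1$ or $\varphi=\|u\|^2$. By exchangeability the last relation holds for every site $i>j$, with the same error. For $i\le j$ both sides vanish. Averaging over $i$ gives
\[
\E_j\big[\varphi\;u\cdot(m_N-\E_jm_N)\big]\approx(1-q_j)\,\E_j[\varphi W].
\]
Here $\beta(m_N-\E_jm_N)=u-v_j-\zeta$. We have $u\cdot\zeta=\beta m_N\cdot\zeta+\|\zeta\|^2\approx\alpha\beta$, and $v_j\cdot(u-v_j)\approx0$ by Lemma~\ref{lem:small}. Consequently
\[
\big(1-\beta(1-q_j)\big)\,\E_j[\varphi W]\approx\alpha\beta\,\E_j\varphi .
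\]
For $\varphi=1$ this is \eqref{eq:chi}. Since $\|u\|^2\approx W+\|v_j\|^2$, the relation also holds with $\varphi=W$. Multiplying it by $\chi_j$ yields $\E_jW^2\approx w_j^2$, that is, $W\approx w_j$. Finally $\E_lW=w_l+\|v_l-v_j\|^2$, which proves \eqref{eq:r}.
\end{proof}

\subsection{The scalar channel}

For $s\ge0$ define
\begin{align*}
P_sf(x)&=\frac{e^{-s/2}}{\cosh x}\,\E\big[f(x+\sqrt sZ)\cosh(x+\sqrt sZ)\big]\\
&=\sum_{\tau=\pm1}\frac{1+\tau\tanh x}2\,\E f(x+\tau s+\sqrt sZ).
\end{align*}
This is the Markov semigroup with generator $\frac12f''+f'\tanh$. Put
\[
\mathsf S(x)=\sech^2x,\qquad\mathsf H(x)=\mathsf h(\tanh x)=\log(2\cosh x)-x\tanh x .
\]
Then $P_s\mathsf S(x)=\mmse(\tanh x,s)$. Applying the generator gives
\begin{equation}\label{eq:gen}
\partial_sP_s\mathsf H=-\tfrac12P_s\mathsf S,\qquad\partial_sP_s\mathsf S=-P_s(\mathsf S^2).
\end{equation}
The first identity is the relation between information and mean square error from \cite{GSV}. By the second formula for $P_s$, each $x$-derivative of $P_s\mathsf S$ and $P_s\mathsf H$ is bounded uniformly in $x$ and $s$.

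Call a measure $\psi$ on $\R$ \emph{admissible} if $\int\cosh\,d\psi<\infty$ and $\psi$ either has an even log-concave density or is a point mass at zero. We use Pr\'ekopa's theorem \cite{Pr}: marginals, and hence convolutions, of log-concave functions are log-concave.

\begin{lemma}\label{lem:convex}
If $\psi$ is admissible, then $s\mapsto\int P_s\mathsf S(x)\cosh x\,\psi(dx)$ is convex.
\end{lemma}

\begin{proof}
By \eqref{eq:gen}, the derivative equals $-e^{-s/2}\,\E(\psi*\sech^3)(\sqrt sZ)$. The function $\psi*\sech^3$ is even and log-concave, hence nonincreasing on $[0,\infty)$. So the derivative is nondecreasing.
\end{proof}

The next lemma shows that only admissible measures occur in the Hopfield model. For $j\le l<N$ put $r=\|v_l-v_j\|^2$ and $\hat r=\|\hat v_l-\hat v_j\|^2$. By Lemma~\ref{lem:small}, $r\approx\hat r$.

\begin{lemma}\label{lem:channel}
There is a random admissible measure $\psi$ with the following property. Let $\Gamma(x,y)$ be a random function determined by $\xi_1,\dots,\xi_{N-1}$ and $\sigma_1,\dots,\sigma_l$. Suppose that its $C^4(\R^2)$ norm $B$ is moderate. Then
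\[
\E\,\Gamma(x_j,x_l)=\hE\int\big(P_{\hat r}\Gamma(x,\cdot)\big)(x)\,\cosh x\;\psi(dx)+O(\vartheta^c).
\]
\end{lemma}

\begin{proof}
Put $\phi=\hat v_l-\hat v_j$ and
\[
F(g,y)=\frac{\Gamma(g\cdot\hat v_j,\;g\cdot\hat v_j+y)\,\cosh(g\cdot\hat v_j+y)}{Y(g)} .
\]
By \eqref{eq:density} and \eqref{eq:tanh},
\[
\E\,\Gamma(x_j,x_l)=\hE\Big[\Gamma(x_j,x_l)\,\frac{\hE_l\cosh(g\cdot u)}{Y(g)}\Big]
=\hE\big[A_l\,F(g,g\cdot\phi)\big]+O(\vartheta^c).
\]
Under $\hP$, the objects $A_l$, $\phi$ and $F$ are independent of $g$. We fix them and integrate over $g$.

First we reduce to Gaussian $g$. Let $\partial_\nu=\partial/\partial g_\nu$. The ratio $|\partial_\nu^nY|/Y$ is at most the $n$-th absolute moment of $u_\nu$ under the probability measure $\cosh(g\cdot u)\hat Q(du)/Y(g)$. The product rule, Young's inequality and $Y\ge1$ therefore give
\[
\big|\partial_\nu^4[F(g,g\cdot\phi)]\big|\le CB\cosh(g\cdot\hat v_l)
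\Big(\hat v_{j,\nu}^4+\hat v_{l,\nu}^4+\int u_\nu^4\cosh(g\cdot u)\,\hat Q(du)\Big).
\]
Replace the Rademacher coordinates of $g$ by Gaussian ones, one at a time. The first three moments agree. By Taylor's formula and \eqref{eq:subg}, the total error is at most
\[
CB\int e^{C(\|\hat v_l\|^2+\|u\|^2)}\big(\|\hat v_j\|_4^4+\|\hat v_l\|_4^4+\|u\|_4^4\big)\,\hat Q(du).
\]
This is $\approx0$ by Lemma~\ref{lem:small}.

Now let $g$ be Gaussian, let $Z$ be independent of $g$, and put $y_t=t\,g\cdot\phi+\sqrt{1-t^2}\,\|\phi\|Z$ for $0\le t\le1$. In the covariance of $(g,y_t)$, only the cross term $t\phi$ depends on $t$. Gaussian integration by parts gives
\begin{align*}
\Big|\frac d{dt}\E_{g,Z}F(g,y_t)\Big|&=\big|\E_{g,Z}\,\phi\cdot\nabla_g\partial_yF(g,y_t)\big|\\
&\le CB\,e^{C(\|\hat v_j\|^2+\|\phi\|^2)}\Big(|\phi\cdot\hat v_j|+\int|\phi\cdot u|\,e^{C\|u\|^2}\hat Q(du)\Big).
\end{align*}
Both $\hat v_j$ and $\hat Q$ are $\F_j$-measurable, and $\hE_j[\phi\phi^\top]\preceq\widehat{\Cov}_ju$. So this bound is $\approx0$ as well, and we may replace $g\cdot\phi$ by $\sqrt{\hat r}\,Z$.

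This gives the claimed formula, where $\psi$ is the image of
\[
A_l\,e^{\hat r/2}\,Y(g)^{-1}\,\mathcal N(0,I_M)(dg)
\]
under $g\mapsto g\cdot\hat v_j$. The function $\log Y$ is even and convex. By Pr\'ekopa's theorem, $\psi$ is admissible.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Define
\[
\Theta(\chi)=\frac\alpha2(\chi-1-\log\chi),\qquad U_j=\frac{T_{j,N}}N-\E\,\Theta(\chi_j).
\]
We first bound $U_j$ from below. This is the entropy bound of Step 3.

\begin{lemma}\label{lem:lower}
For $j<N$ we have $U_j\ge-C\vartheta_j^c$.
\end{lemma}

\begin{proof}
Drop the index $j$ from $a_j,q_j,\chi_j,\vartheta_j$. Let $\lambda$ be the law of $\sigma$ given $\F_j$, and write $\pi_b$ for the product measure with mean $b$. Then $T_{j,N}=\E\,\KL(\lambda\|\pi_a)$. Put
\[
n=\lceil\vartheta^{-1/4}\rceil+1,\qquad\mathcal B=\Big\{-1+\frac{2p-1}n:1\le p\le n\Big\}^N .
\]

For $b\in\mathcal B$ and configurations $\sigma^1,\dots,\sigma^n$, let $X$ be the $N\times n$ matrix with columns $(\sigma^p-b)/\sqrt N$. Define
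\[
\gamma=\|X\|_\op^2>0,\qquad R=\frac{\|\xi^\top X\|_F^2}{nM},\qquad
G=\frac{nM}2\sup_{0\le t<1}\Big(\frac{tR}\gamma+\log(1-t)\Big).
\]
Fix $X$ and $0\le t<1$, and let $z$ be standard Gaussian in $\R^n$. Linearizing the squares and using that the entries of $\xi$ are subgaussian as in \eqref{eq:subg}, we get
\[
\E\exp\Big(\frac t{2\gamma}\|\xi^\top X\|_F^2\Big)\le\Big(\E\exp\Big(\frac t{2\gamma}\|Xz\|^2\Big)\Big)^M\le(1-t)^{-nM/2}.
\]
By Chernoff's bound, $\P(G\ge x)\le e^{-x}$, and hence $\E e^{(1-1/n)G}\le n$. By Jensen's inequality, the random variable
\[
\Lambda(\xi)=\sum_{b\in\mathcal B}\int e^{(1-1/n)G}\,d\pi_b^{\otimes n}
\]
satisfies $\E\log\Lambda\le(N+1)\log n$.

Now let $b$ be a point of $\mathcal B$ nearest to $a$. Then $|a_i-b_i|\le1/n$ and $1-b_i^2\ge1/n$. Bounding the one-spin relative entropies by $\chi^2$-divergences gives
\[
\KL(\lambda\|\pi_b)=\KL(\lambda\|\pi_a)+\KL(\pi_a\|\pi_b)\le\KL(\lambda\|\pi_a)+\frac Nn .
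\]
The Gibbs variational principle gives
\[
n\,\KL(\lambda\|\pi_b)\ge\Big(1-\frac1n\Big)\int G\,d\lambda^{\otimes n}-\log\Lambda .
\]
From here on, let $\sigma^1,\dots,\sigma^n$ be conditionally independent samples from $\lambda$. We have shown that
\begin{equation}\label{eq:DV}
\frac{T_{j,N}}N\ge\Big(1-\frac1n\Big)\frac{\E G}{nN}-\frac{C\log n}n .
\end{equation}

It remains to estimate $\E G$. Define $X_a$ like $X$, with $a$ in place of $b$. Consider the matrix $X_a^\top X_a-(1-q)I_n$. Its off-diagonal entries have conditional second moment $N^{-2}\|\Cov_j\sigma\|_F^2$. Its diagonal entries equal $-2a\cdot(\sigma^p-a)/N$, with conditional second moment at most $4N^{-1}\|\Cov_j\sigma\|_\op$. Therefore
\[
\E\|X_a^\top X_a-(1-q)I_n\|_F^2\le n^2\vartheta+4n\sqrt\vartheta\le C\vartheta^{1/4}.
\]
Since $\|X-X_a\|_\op\le n^{-1/2}$, it follows that
\begin{equation}\label{eq:gamma}
\E\big(\gamma-(1-q)\big)^2\le C\vartheta^c .
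\end{equation}

Put $y=1+\beta\chi\gamma$, and choose $t=1-1/y$ in the definition of $G$. This gives
\[
\frac G{nN}\ge\frac\alpha2\Big(\frac{\beta\chi R}y-\log y\Big).
\]
As a function of $y\ge1$, the bracket has Lipschitz constant at most $1+\beta\chi R$. This constant is moderate, because $R\le4\|\xi\|_\op^2/M$. By \eqref{eq:gamma} and \eqref{eq:chi}, replacing $y$ by $\chi$ changes the expectation by $O(\vartheta^c)$. Finally,
\[
\beta\int R\,d\lambda^{\otimes n}\ge\frac\beta\alpha\tr\Cov_j(m_N)=\chi-1 .
\]
Thus $\E G/(nN)\ge\E\,\Theta(\chi)-C\vartheta^c$, and \eqref{eq:DV} proves the lemma.
\end{proof}

Next we compare two levels. The definitions give
\begin{equation}\label{eq:Udiff}
U_j-U_l=\frac{T_{j,l}}N+\Big(1-\frac lN\Big)(h_j-h_l)-\E\big[\Theta(\chi_j)-\Theta(\chi_l)\big].
\end{equation}

\begin{lemma}\label{lem:two}
For $j\le l<N$,
\[
U_j-U_l\le\frac{l-j}N(h_j-h_l)-\frac1C(h_j-h_l)^3+C(\vartheta_j+\vartheta_l)^c .
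\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:channel} to
\[
\Gamma(x,y)=\mathsf H(x)-\mathsf H(y)-\frac{\hat r}4\big(\mathsf S(x)+\mathsf S(y)\big).
\]
Let $V_\psi$ be the convex function in Lemma~\ref{lem:convex}. By \eqref{eq:gen}, the integral with respect to $\psi$ equals
\[
\frac12\int_0^{\hat r}V_\psi(s)\,ds-\frac{\hat r}4\big(V_\psi(0)+V_\psi(\hat r)\big)\le0 .
\]
By \eqref{eq:tanh} and the H\"older continuity of $\mathsf h$, we obtain
\begin{equation}\label{eq:trapez}
h_j-h_l\le\frac14\,\E\big[r\,(2-a_{j,N}^2-a_{l,N}^2)\big]+C\vartheta^c .
\end{equation}
The same bound holds with any site $i>l$ in place of $N$. Sum over these sites, and add the nonnegative terms with $i\le l$ on the right. This gives
\begin{equation}\label{eq:summed}
\Big(1-\frac lN\Big)(h_j-h_l)\le\frac14\,\E\big[r\,(2-q_j-q_l)\big]+C\vartheta^c .
\end{equation}

Let $t=\log(1+r/w_l)\ge0$. By \eqref{eq:r}, $e^t\approx\chi_j/\chi_l$, and both sides have moderate reciprocals. Hence \eqref{eq:chi} and \eqref{eq:r} give
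\begin{align*}
\frac r4(2-q_j-q_l)&\approx\frac\alpha4(\chi_j-\chi_l)\Big(2-\frac1{\chi_j}-\frac1{\chi_l}\Big)\\
&\approx\Theta(\chi_j)-\Theta(\chi_l)-\frac\alpha2(\sinh t-t).
\end{align*}
We have $\sinh t-t\ge t^3/6$ and $r\le(w_l+r)\,t$. By H\"older's inequality, $(\E r)^3\le C\,\E t^3$. Also, \eqref{eq:trapez} implies $h_j-h_l\le\frac12\E r+C\vartheta^c$. So the right side of \eqref{eq:summed} is at most
\[
\E\big[\Theta(\chi_j)-\Theta(\chi_l)\big]-\frac1C(h_j-h_l)^3+C\vartheta^c .
\]
Insert this into \eqref{eq:Udiff}, and use $T_{j,l}\le(l-j)(h_j-h_l)$.
\end{proof}

\begin{proposition}\label{prop:key}
For $j\le l<N$,
\[
|U_l|\le C\vartheta_l^c,\qquad h_j-h_l\le C\Big(\sqrt{\frac{l-j}N}+(\vartheta_j+\vartheta_l)^c\Big).
\]
\end{proposition}

\begin{proof}
We may assume $\varepsilon_N<1$. Let $c$ be the exponent in Lemma~\ref{lem:two}, and put $\eta=\varepsilon_N^{c/3}$ and $n=\lceil\eta N\rceil$. Start from $l_0=l$. As long as $l_p<N-2n$, use Lemma~\ref{lem:pin} to choose $l_{p+1}\in(l_p+n,l_p+2n]$ with
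\[
\vartheta_{l_{p+1}}\le\frac2n+2\varepsilon_N\le\frac{4\varepsilon_N}\eta .
\]
This stops after at most $1/\eta$ steps, at an index $l_*\ge N-2n$. There we have $U_{l_*}\le T_{l_*,N}/N\le C\eta$.

Add the inequalities of Lemma~\ref{lem:two} along this sequence and discard the cubic terms. The differences $h_{l_p}-h_{l_{p+1}}$ sum to at most $\log2$, so
\[
U_l\le C\eta+C\vartheta_l^c+\frac C\eta\Big(\frac{\varepsilon_N}\eta\Big)^c\le C\vartheta_l^{c/3}.
\]
With Lemma~\ref{lem:lower}, this proves the first claim.

Now apply Lemma~\ref{lem:two} to $j$ and $l$ and keep the cubic term. By the first claim, with a new exponent $c$,
\[
(h_j-h_l)^3\le C\,\frac{l-j}N\,(h_j-h_l)+C(\vartheta_j+\vartheta_l)^c .
\]
This implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that for $1\le L\le n<N$,
\begin{equation}\label{eq:flat}
h_L-h_n\le C\Big(L^{-c}+\sqrt{\frac nN}+\varepsilon_N^{\,c}\Big).
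\end{equation}
This is trivial for $n>N/2$. Otherwise, Lemma~\ref{lem:pin} provides $j\in[1,L]$ and $l\in[n,2n-1]$ with $\vartheta_j,\vartheta_l\le2/L+2\varepsilon_N$. Since $h_L-h_n\le h_j-h_l$, Proposition~\ref{prop:key} gives \eqref{eq:flat}. The theorem follows from \eqref{eq:chain}, because $T_{L,L+k}\le k(h_L-h_{L+k-1})$.
\end{proof}

\section{Macroscopic marginals --- Proof of Theorem~\ref{thm:macro}}

We first note that, under \eqref{eq:NR},
\begin{equation}\label{eq:allgood}
\vartheta_j\longrightarrow0\qquad\text{whenever }\min(j,N-j)\to\infty .
\end{equation}
Indeed, let $n\to\infty$ with $n=o(N)$ and $n<\min(j,N-j)$. By Lemma~\ref{lem:pin}, there are $j'\in(j-n,j]$ and $j''\in(j,j+n]$ with $\vartheta_{j'},\vartheta_{j''}\to0$. Proposition~\ref{prop:key} gives $h_j-h_{j+1}\le h_{j'}-h_{j''}\to0$, and Lemma~\ref{lem:pin} yields \eqref{eq:allgood}.

Put $j=L$. Part (a) now follows from \eqref{eq:chi}. For the other parts, let
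\[
V(s)=\frac1N\sum_{i=1}^N\mmse(a_{j,i},s),\qquad
f_\rho(s)=\frac1\beta-\frac\alpha{w_j-s}-(1-\rho)V(s),
\]
where $f_\rho$ is defined on $J=[0,w_j-\alpha\beta]$. Write $\mathcal D(\rho)=\max_{t\in J}\frac12\int_0^tf_\rho$. By \eqref{eq:chi},
\begin{equation}\label{eq:f0}
f_\rho(0)\approx\rho(1-q_j),\qquad|J|\approx\alpha\beta^2\chi_j(1-q_j)\ge\alpha\beta^2(1-q_j).
\end{equation}

\begin{proof}[Proof of part (b)]
If $\rho=1$, then $\mathcal D(1)=\Theta(\chi_j)$ and $T_{j,j+k}=T_{j,N}+o(N)$. The formula then says that $U_j\to0$, which we know. So let $\rho<1$ and $l=j+k$. By \eqref{eq:allgood}, $\vartheta_j+\vartheta_l\to0$. Put
\[
\bar V(s)=\frac1{N-l}\sum_{i>l}\mmse(a_{j,i},s).
\]
The variables $(a_{j,i})_{i>j}$ are exchangeable and $j=o(N)$. Hence $\bar V(s)-V(s)\to0$ in probability for each $s$. The convergence is uniform on compact sets, because both functions are $1$-Lipschitz by \eqref{eq:gen}.

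Apply Lemma~\ref{lem:channel} to $\Gamma=\mathsf H(y)-P_{\hat r}\mathsf H(x)$, for which the integral vanishes. With \eqref{eq:gen} and exchangeability this gives
\[
h_j-h_l=\frac12\,\E\int_0^r\bar V(s)\,ds+o(1).
\]
Let $r_*=\min(r,|J|)$. By \eqref{eq:r} and $w_l\ge\alpha\beta$, we have $r_*\approx r$ and
\[
\Theta(\chi_j)-\Theta(\chi_l)\approx\frac12\int_0^{r_*}\Big(\frac1\beta-\frac\alpha{w_j-s}\Big)ds .
\]
Since $U_j,U_l\to0$, identity \eqref{eq:Udiff} becomes
\begin{equation}\label{eq:atr}
\frac{T_{j,l}}N=\frac12\,\E\int_0^{r_*}f_\rho(s)\,ds+o(1).
\end{equation}
We show in two steps that $r_*$ is asymptotically a maximizer.

First, $r_*$ is asymptotically a zero of $f_\rho$. Let
\[
\Xi=\frac1{N-l}\sum_{i>l}\big(1-a_{l,i}^2-\mmse(a_{j,i},r)\big),
\]
and define $\hat\Xi$ in the same way from $\hat a_j,\hat a_l,\hat r$. By \eqref{eq:mmse}, $\mmse(\cdot,s)$ has Lipschitz constant at most $Ce^{Cs}$. So $\Xi\approx\hat\Xi$ by Lemma~\ref{lem:small}. By exchangeability and \eqref{eq:tanh},
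\[
\E\,\Xi^2=\E\big[\Xi\,\big(1-a_{l,N}^2-\mmse(a_{j,N},r)\big)\big]
=\E\big[\hat\Xi\,\big(\mathsf S(x_l)-P_{\hat r}\mathsf S(x_j)\big)\big]+o(1).
\]
Since $\hat\Xi$ does not depend on $g$, Lemma~\ref{lem:channel} shows that this is $o(1)$. Thus $1-q_l-(1-\rho)V(r)\to0$ in probability. Moreover, $1-q_l\approx\frac1\beta-\frac\alpha{w_l}$ by \eqref{eq:chi}. Hence $f_\rho(r_*)\to0$ in probability.

Second, $V$ is asymptotically convex. Fix $s,s'\ge0$ and put
\[
b(a)=\mmse(a,s)+\mmse(a,s')-2\mmse\Big(a,\frac{s+s'}2\Big).
\]
Let $\Upsilon\ge0$ be the negative part of $\frac1{N-l}\sum_{i>l}b(a_{j,i})$, and define $\hat\Upsilon$ from $\hat a_j$. As before, and by Lemmas~\ref{lem:channel} and~\ref{lem:convex},
\[
-\E\Upsilon^2=\E\big[\Upsilon\,b(a_{j,N})\big]=\E\big[\hat\Upsilon\,b(\tanh x_j)\big]+o(1)\ge-o(1).
\]

The triple $(V,w_j,r_*)$ is tight in $C[0,\infty)\times\R^2$. In every subsequential limit, almost surely, $f_\rho$ is concave, $f_\rho(0)=\rho V(0)$ and $f_\rho(r_*)=0$. If $V(0)>0$, then $f_\rho\ge0$ before $r_*$ and $f_\rho\le0$ after $r_*$. If $V(0)=0$, then $J=\{0\}$ by \eqref{eq:f0}. In both cases $r_*$ is a maximizer. So $\mathcal D(\rho)-\frac12\int_0^{r_*}f_\rho\to0$ in probability. This difference is moderate, and the formula in (b) follows from \eqref{eq:atr}.

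For the lower bound, let $\rho\in(0,1]$. On $J$ we have $f_\rho'\ge-1/(\alpha\beta^2)$. Integrating up to $\min(|J|,\alpha\beta^2\rho(1-q_j))$ and using \eqref{eq:f0}, we get
\[
\E\,\mathcal D(\rho)\ge\tfrac14\alpha\beta^2\rho^2\,\E(1-q_j)^2-o(1).
\]
Given $\F_j$ and $u$, the spin $\sigma_N$ has variance $\sech^2(g\cdot u)$. Since $g\cdot u$ is moderate,
\[
\E(1-q_j)\ge(1-j/N)\,\E\sech^2(g\cdot u)\ge1/C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (c)]
By (b) and Theorem~\ref{thm:main}, $\limsup_N\E\,\mathcal D(\rho)\le C\rho^{3/2}$ for every $\rho\in(0,1)$. Since $0\le\mathcal D(0)\le\mathcal D(\rho)$, it follows that $\mathcal D(0)\to0$ in probability. By \eqref{eq:gen}, $|f_0''|\le C$ on $J$, and
\[
f_0'(0)=\frac1N\sum_{i=1}^N(1-a_{j,i}^2)^2-\frac1{\alpha\beta^2\chi_j^2}.
\]
Suppose that $f_0'(0)\ge\delta$. Then $1-q_j\ge\delta$. By \eqref{eq:f0}, outside an event of vanishing probability, we have $|J|\ge\alpha\beta^2\delta/2$ and $f_0(s)\ge-o(1)+\delta s-Cs^2$ on $J$. Then $\mathcal D(0)$ is bounded away from zero. Hence $\P(f_0'(0)\ge\delta)\to0$, which together with (a) proves (c).
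\end{proof}

\section{When propagation of chaos stops --- Proof of Theorem~\ref{thm:mix}}

\begin{proof}[Proof of part (a)]
Marton's inequality \cite{Ma} states that $\bar d(\lambda,\pi)^2\le\KL(\lambda\|\pi)/(2k)$ for every product measure $\pi$ on $\{-1,+1\}^k$. Take $L=\lfloor\log_2K\rfloor$, and mix the measures $\pi_\omega^{(k)}$ with the Gibbs weights of the states. Coupling state by state and using Jensen's inequality gives
\[
\E\,\delta_N(k,K)\le\E\,\bar d\big(\mu_\omega^{(k)},\pi_\omega^{(k)}\big)\le\Big(\frac{T_{L,L+k}}{2k}\Big)^{1/2}.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that $\E\,\delta_N(k,K)\to0$ along a subsequence. Fix $n\ge2$. After discarding fewer than $n$ spins, we may assume that $n$ divides $k$. Split the $k$ sites into $n$ equal blocks. For a law $\lambda$ with block marginals $\lambda_1,\dots,\lambda_n$, put
\[
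\mathcal I(\lambda)=\sum_{p=1}^nH(\lambda_p)-H(\lambda),
\]
where $H$ is Shannon entropy. The entropy of a mixture of $K$ measures lies between their average entropy and that average plus $\log K$. Hence $\mathcal I(\lambda)\le n\log K$ for $\lambda\in\mathcal M_K$.

Take an optimal coupling of two laws $\lambda,\lambda'$. Fano's inequality at each site and the concavity of $\mathsf h$ give
\[
|\mathcal I(\lambda)-\mathcal I(\lambda')|\le2k\,\mathsf h\big(1-2\bar d(\lambda,\lambda')\big).
\]
Therefore $\E\,\mathcal I(\mu_N^{(k)})=o(N)$ along the subsequence.

On the other hand, take $1\ll L\ll N$. By the chain rule,
\[
\E\,\mathcal I(\mu_N^{(k)})=n\sum_{i<k/n}h_i-\sum_{i<k}h_i\ge T_{L,k}-L\log2-k(h_L-h_{k/n}).
\]
By Theorem~\ref{thm:macro}(b) and \eqref{eq:flat}, the right side is at least $N(\rho^2/C-Cn^{-1/2}-o(1))$. For large $n$ this is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:TV}}

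\begin{proof}
Choose $n$ with $k\ll n\ll N/k$. Some $L\in\{k,2k,\dots,nk\}$ satisfies $h_L-h_{L+k}\le(\log2)/n$. Then $L=o(N)$ and $T_{L,L+k}\to0$. By Pinsker's inequality,
\begin{equation}\label{eq:TVstate}
\E\,\TV\big(\mu_\omega^{(k)},\pi_\omega^{(k)}\big)\longrightarrow0 .
\end{equation}
The $2^L$ states carry little information about the observed block. Indeed, by \eqref{eq:flat},
\[
I_k:=\E\,\KL\big(\mu_\omega^{(k)}\,\big\|\,\mu_N^{(k)}\big)=\sum_{i<k}(h_i-h_{L+i})=o(k).
\]

We thin out the mixture by the sampling argument of \cite{HV}. Given $\xi$, draw independent copies $\omega_1,\dots,\omega_K$ of $\omega$. Put $\ell(\omega,x)=\mu_\omega^{(k)}(x)/\mu_N^{(k)}(x)$. For each $x$ this ratio has mean one, so $\ell\,\mathbf 1_{\{\ell\le\sqrt K\}}$ has variance at most $\sqrt K$. Treating the complementary part by its mean, we find
\begin{align*}
\E\Big\|\frac1K\sum_{p=1}^K\mu_{\omega_p}^{(k)}-\mu_N^{(k)}\Big\|_1
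&\le K^{-1/4}+2\,\P\big(\ell(\omega,(\sigma_1,\dots,\sigma_k))>\sqrt K\big)\\
&\le K^{-1/4}+\frac{4(I_k+1)}{\log K}.
\end{align*}
The last step uses Markov's inequality and $\E(\log\ell)_+\le I_k+1$. Choose $K$ with $I_k+1\ll\log K\ll k$. By \eqref{eq:TVstate}, we may replace each $\mu_{\omega_p}^{(k)}$ by $\pi_{\omega_p}^{(k)}$.
\end{proof}

\appendix

\section{Absence of retrieval}

We prove Proposition~\ref{prop:NR}.

\subsection{The case $\beta\le1$}

Let $\mu'$ be the Gibbs measure without the pattern $\nu$. Adding this pattern increases the partition function, so
\[
\mu_N(|m_N^\nu|\ge t)\le\int\mathbf 1_{\{|m_N^\nu|\ge t\}}\,e^{N(m_N^\nu)^2/2}\,d\mu' .
\]
The measure $\mu'$ is independent of the pattern $\nu$. For fixed $\sigma$, the overlap $m_N^\nu$ is an average of $N$ independent signs. By Chernoff's bound, it takes a given value $x$ with probability at most $e^{-N(x^2/2+x^4/12)}$. Hence $\P(|m_N^\nu|\ge t)\le(N+1)e^{-Nt^4/12}$. Taking $t=N^{-1/5}$ and using $\E\|m_N\|^2\le C$ gives $\varepsilon_N\le CN^{-2/5}$.

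\subsection{The case $\alpha\ge3$}

In this subsection $\alpha$ is the limiting load. Let $G$ be a standard Gaussian $N\times M$ matrix, and let $z\in\R^N$ be an independent standard Gaussian vector. Put
\[
p_M(h)=\frac1N\,\E\log\sum_\sigma\exp\Big(\frac\beta{2N}\|G^\top\sigma\|^2+h\,z\cdot\sigma\Big),\qquad
\theta=\frac{\sqrt\alpha}{1+\sqrt\alpha}.
\]

\begin{lemma}\label{lem:field}
For fixed $h\ge0$, we have $p_M(h)\le p_M(0)+(1-\theta^2)\frac{h^2}{2\beta}+o(1)$.
\end{lemma}

\begin{proof}
The function $p_M$ is $1$-Lipschitz. By Jensen's inequality and symmetry between the patterns, $0\le p_{M+1}-p_M\le C/N$.

Let $G'=(G,z)$ and $b\ge0$. Apply the inequality
\[
hy-\frac{N(h-b)^2}{2\beta}\le\frac\beta{2N}y^2+by
\]
to $y=z\cdot\sigma$. This gives
\[
p_M(h)-\frac{(h-b)^2}{2\beta}\le\frac1N\,\E\log\sum_\sigma\exp\Big(\frac\beta{2N}\|G'^\top\sigma\|^2+b\,\sigma\cdot G'x\Big),
\]
where $x$ is the last unit vector of $\R^{M+1}$. By rotation invariance, the right side depends on $x$ only through $\|x\|$, and it is Lipschitz in this norm. Up to $o(1)$, we may therefore take $x\sim\mathcal N(0,I/(M+1))$, independent of $G'$.

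Given $G'$, the field $G'x$ is Gaussian with covariance at most $\|G'\|_\op^2I/(M+1)$. Adding an independent centered field can only increase the expected logarithm, by convexity. Also, $\|G'\|_\op\le\sqrt N+\sqrt{M+1}+t$ with probability at least $1-2e^{-ct^2}$ \cite[Corollary 7.3.3]{Ve}. So the right side is at most $p_M(b/\theta)+o(1)$. With $b=\theta^2h$ we obtain
\[
p_M(h)\le p_M(\theta h)+(1-\theta^2)^2\frac{h^2}{2\beta}+o(1).
\]
Iterate this a fixed number of times, and let that number tend to infinity after $N$.
\end{proof}

Fix $R$ such that $\P(\|u\|>R)\to0$ for both pattern distributions. For a set $A\subseteq\{\|u\|\le R\}$ of positive measure, put
\[
\Phi(A)=\frac1N\log\int_A\prod_{i=1}^N2\cosh(\xi_i\cdot u)\;\mathcal N\big(0,\tfrac\beta NI_M\big)(du).
\]
Then $\P(u\in A\mid\xi)=e^{N\Phi(A)}/Z_N$. As a function of $\xi$, $\Phi(A)$ is convex and $R/\sqrt N$-Lipschitz. By Gaussian concentration and Talagrand's inequality \cite[Theorems 5.2.2 and 5.2.16]{Ve},
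\begin{equation}\label{eq:conc}
\P\big(|\Phi(A)-\E\Phi(A)|>t\big)\le2e^{-cNt^2/R^2}.
\end{equation}

Let $0<\eta<\delta$. For $I\subseteq\{1,\dots,M\}$ and $y\in\R^I$, define
\[
A_{I,y}=\big\{u:\ \|u\|\le R,\ \|u_I-y\|\le\eta,\ |u_\nu|\le\eta\text{ for all }\nu\notin I\big\}.
\]
Replace the Rademacher entries in the columns outside $I$ by Gaussian ones, row by row. As a function of one row $g$, $N\Phi(A_{I,y})$ equals $\log\int\cosh(g\cdot u)\,Q(du)$ plus a constant, where $Q$ is a probability measure on $A_{I,y}$. Its fourth derivative in $g_\nu$ is at most $C\int u_\nu^4\cosh(g\cdot u)\,Q(du)$ in absolute value, and $\sum_{\nu\notin I}u_\nu^4\le\eta^2R^2$. As in Lemma~\ref{lem:channel}, the replacement changes $\E\Phi(A_{I,y})$ by at most $C\eta^2$.

First take $I=\emptyset$. For Gaussian patterns the law of $u$ is rotation invariant, so $\P(u\in A_\emptyset)\to1$. By \eqref{eq:conc} and the uniform integrability of $N^{-1}\log Z_N$, their value of $\E\Phi(A_\emptyset)$ is $p_M(0)+o(1)$. For Rademacher patterns we conclude that
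\begin{equation}\label{eq:deloc}
\E\Phi(A_\emptyset)\ge p_M(0)-C\eta^2-o(1).
\end{equation}

Next take $\delta\le\|y\|\le R$. Replacing $u_I$ by $y$ inside the hyperbolic cosines costs at most $C\eta$ in $\E\Phi$. The Gaussian weight of $\{\|u_I-y\|\le\eta\}$ is at most $e^{-N(\|y\|-\eta)^2/(2\beta)}$. A Rademacher variable is the conditional expectation of $\sqrt{\pi/2}\,Z$ given the sign of $Z$. By Jensen's inequality, we get an upper bound by replacing the field from the columns in $I$ with a Gaussian field of strength $\sqrt{\pi/2}\,\|y\|$. Lemma~\ref{lem:field} now gives
\begin{align*}
\E\Phi(A_{I,y})&\le p_M\big(\sqrt{\pi/2}\,\|y\|\big)-\frac{\|y\|^2}{2\beta}+C\eta\\
&\le p_M(0)-\Big(1-\frac\pi2(1-\theta^2)\Big)\frac{\|y\|^2}{2\beta}+C\eta+o(1).
\end{align*}
For $\alpha\ge3$ we have $1-\theta^2<0.6<2/\pi$. If $\eta$ is small in terms of $\delta$, this bound lies below \eqref{eq:deloc} by a positive constant.

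The set $\{\|u\|\le R,\ \|u\|_\infty\ge\delta\}$ is covered by polynomially many such sets $A_{I,y}$. Here $|I|\le R^2/\eta^2$, and $y$ ranges over finite nets that do not depend on $N$. By \eqref{eq:conc} and a union bound, $\P(\|u\|_\infty\ge\delta)\to0$. Since $\|\zeta\|_\infty\to0$ in probability, also $\|m_N\|_\infty\to0$ in probability. Finally $\|m_N\|_4^4\le\|m_N\|_\infty^2\|m_N\|^2$ and $\|m_N\|$ is moderate, which proves \eqref{eq:NR}. \qed

\end{document}
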